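\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\bP}{\widehat{\mathbf{P}}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}
\title{A Short Proof of the Optimal Zero-Bias Attack Strategy Against Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
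\maketitle

\begin{abstract}
This paper considers a linear Gaussian cyber-physical system with a steady-state Kalman filter and a stabilizing linear controller. An attacker who knows the model minimizes a finite-horizon quadratic distance to a target state, subject to a bound on the bias that the attack adds to the filter's innovation. Chen, Kar, and Moura showed that, when the bias must be zero, an explicit linear feedback is optimal. We give a short proof of this theorem, with the same gains and no additional hypotheses. One linear identity, used twice, replaces the feasibility sets, the dynamic programming, and the supporting lemmas. The proof also shows that the excess cost of any zero-bias attack is the weighted mean square distance between its state trajectory and the optimal one. Finally, we give a scalar example in which, for any positive bias bound and a suitable target, the replanning algorithm of the same authors is not optimal.
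\end{abstract}

\section{Introduction}\label{sect:intro}
In a cyber-physical system (CPS), corrupted data can cause physical damage, as studies of process control~\cite{Cardenas} and of automobiles~\cite{Koscher} have shown. An integrity attacker adds signals to sensor readings and actuator commands~\cite{Teixeira}. Assessing this threat requires knowing how well such an attacker can steer the system without alerting its detector.

Chen, Kar, and Moura studied this question for linear Gaussian systems, first with a penalty on the detection statistic~\cite{ChenPenalty} and then with a hard bound $\delta$ on the innovation bias~\cite{CKM}. The main theorem of~\cite{CKM}, its Theorem~1, gives the optimal attack for $\delta=0$ as a linear feedback built from two Riccati recursions. The proof constructs sets of recursively feasible states, identifies them through a result of Rappaport and Silverman~\cite{Rappaport}, and then carries out constrained dynamic programming. It rests on five further lemmas.

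The case $\delta=0$ is an equality-constrained linear quadratic problem, and the general theory of such problems is the closest other work. Barratt and Boyd~\cite{Barratt} treat the stochastic case by dynamic programming over quadratic functions with embedded constraints. Each of their steps solves a Karush--Kuhn--Tucker system under a range condition. For deterministic systems, Laine and Tomlin~\cite{Laine} propagate a constraint-to-go alongside the cost-to-go, while Sousa-Pinto and Orban~\cite{SousaPinto} compute the feasible sets first and then reduce to an unconstrained problem. Seugnet and Gao~\cite{Seugnet} use dynamic programming for a stochastic problem with a constraint on the sum of the inputs. To obtain the formula of~\cite{CKM} along these lines, one must still deal with the absence of an input penalty and identify the propagated constraints with the null spaces of the first Riccati recursion.

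This paper verifies the formula directly. We read each Riccati step as a \emph{linear} relation that holds for \emph{every} input. For the first recursion, this relation describes all zero-bias attacks. For the second, we apply it to the difference of two trajectories driven by the same noise, and a telescoping sum shows that this difference is orthogonal to the tracking error of the feedback attack. Optimality and uniqueness follow from Pythagoras' theorem. We solve no minimization problem along the way, and we need no value function, multiplier, range condition, or noise trace term.

The ingredients are classical. The model, the gains, and the parametrization of the constraints are those of~\cite{CKM}. The link between Riccati null spaces and zero outputs is due to~\cite{Rappaport}; see also~\cite{Ferrante}. Proving optimality by orthogonality is the projection theorem~\cite{Luenberger}, and our telescoping sum is the usual pairing of a state with an adjoint variable. Our contribution is to obtain feasibility, optimality, and the required integrability from a single identity, which we prove in full.

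Reference~\cite{CKM} also asserts, as its Theorem~2, that repeatedly solving an open-loop problem is optimal when $\delta>0$. That statement is false in general, so it cannot be reproved. Certainty equivalence is known to be fragile under inequality constraints~\cite{Chuang,Messerer}, and we give a scalar counterexample that satisfies every hypothesis of~\cite{CKM}.

Section~\ref{sect:background} states the problem. Section~\ref{sect:feasible} gives the identity and describes the zero-bias attacks. Section~\ref{sect:zero} proves the main theorem, Section~\ref{sect:positive} gives the counterexample, and Section~\ref{sect:conclusion} concludes.

\section{Background}\label{sect:background}
\subsection{Notation}
We write $M^\dagger$ for the Moore--Penrose pseudoinverse of $M$ and $\mathscr{R}(M)$ for its range, and we set $\lVert x\rVert_S^2=x^TSx$. Relations between random variables hold almost surely. We use two elementary facts about pseudoinverses. First, $W(W^TW)^\dagger W^T$ is the orthogonal projector onto $\mathscr{R}(W)$. Second, if $De+q=0$ has a solution $e$, then its solution set is $-D^\dagger q+\mathscr{R}(I-D^\dagger D)$.

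\subsection{System Model}
The model in this section is that of~\cite{CKM}. The state $x_t\in\mathbb{R}^n$ and the output $y_t$ satisfy
\[
x_{t+1}=Ax_t+Bu_t+\Gamma e_t+w_t,\qquad y_t=Cx_t+\Psi e_t+v_t,
\]
where $u_t$ is the control and $e_t$ is the attack. The noises are mutually independent i.i.d.\ centered Gaussian sequences with covariances $\Sigma_w,\Sigma_v\succ0$. We assume that $(A,B)$ is controllable, $(A,C)$ is observable, and $\left[\begin{smallmatrix}\Gamma\\ \Psi\end{smallmatrix}\right]$ is injective.

The system has been running since $t=-\infty$, so its Kalman filter is in steady state. The filter has prediction error covariance $P$, nominal innovation covariance $\Sigma_\nu=CPC^T+\Sigma_v$, and gain $K=PC^T\Sigma_\nu^{-1}$. Its estimate $\widehat x_t$ determines the control $u_t=L\widehat x_t$, where $A+BL$ is stable. A $\chi^2$ detector monitors the innovation $\nu_t=y_t-C(A\widehat x_{t-1}+Bu_{t-1})$.

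\subsection{Attacker Model}
The attacker knows the model and observes the uncorrupted output $\widetilde y_t=Cx_t+v_t$. An \emph{attack} is a sequence $\gamma=\{e_0,\dots,e_N\}$ in which $e_t$ is a function of the information $\cI_t$ gathered up to time $t$. There is no attack before time $0$. The attacker runs the filter
\[
\widetilde x_{t+1}=A\widetilde x_t+Bu_t+\Gamma e_t+K\widetilde\nu_{t+1},\qquad
\widetilde\nu_{t+1}=\widetilde y_{t+1}-C(A\widetilde x_t+Bu_t+\Gamma e_t).
\]
Its error $n_t=x_t-\widetilde x_t$ obeys $n_{t+1}=An_t+w_t-K\widetilde\nu_{t+1}$, with $\widetilde\nu_{t+1}=C(An_t+w_t)+v_{t+1}$. Hence $n_t$ and $\widetilde\nu_t$ are the same random variables under every attack. So is the information $\cI_t$, which is generated by $\cI_0$ and $\widetilde\nu_1,\dots,\widetilde\nu_t$. As usual for a Kalman filter, $n_t$ and $\widetilde\nu_{t+1}$ are centered Gaussian vectors independent of $\cI_t$, and $\widetilde\nu_{t+1}$ has covariance $\Sigma_\nu$.

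Let a superscript $0$ mark the value of a signal in the absence of an attack. The \emph{bias} $\epsilon_t=\nu_t-\nu_t^0$ is the output of
\begin{equation}\label{eq:theta}
\theta_{t+1}=\hA\theta_t+\hB e_t,\qquad \epsilon_t=\hC\theta_t+\Psi e_t,\qquad\theta_0=0,
\end{equation}
where
\[
\hA=\begin{bmatrix}(I-KC)A+BL&KC&KC\\ ABL&A&0\\0&0&A\end{bmatrix},\qquad
\hB=\begin{bmatrix}K\Psi\\0\\ \Gamma\end{bmatrix},\qquad
\hC=\begin{bmatrix}-CA&C&C\end{bmatrix}.
\]
Here the first block of $\theta_t$ is $\widehat x_{t-1}-\widehat x_{t-1}^0$, and $x_t-x_t^0=[\,BL\ \ I\ \ I\,]\theta_t$. An attack with zero bias leaves the detector's input unchanged, so it is detected at the false alarm rate.

\subsection{Augmented State}
Let $x^*$ be the target, and stack $\widetilde x_t$, $\theta_t$, $\widehat x_t^0$, and $x^*$ into a vector $\xi_t$, which the attacker knows at time $t$. With $\Omega$ the first block row of $\hA$, we have
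\begin{equation}\label{eq:xi}
\xi_{t+1}=\cA\xi_t+\cB e_t+\cK\widetilde\nu_{t+1},
\end{equation}
\[
\cA=\begin{bmatrix}A&BL\Omega&BL&0\\0&\hA&0&0\\0&0&A+BL&0\\0&0&0&I\end{bmatrix},\qquad
\cB=\begin{bmatrix}\Gamma+BLK\Psi\\ \hB\\0\\0\end{bmatrix},\qquad
\cK=\begin{bmatrix}K\\0\\K\\0\end{bmatrix}.
\]
The initial state $\xi_0$ is square integrable and does not depend on the attack. Define $\cG$ and $\cH$ by $\cG\xi_t=\theta_t$ and $\cH\xi_t=\widetilde x_t-x^*$. Note that $\cG\cA=\hA\cG$.

\subsection{Problem Statement}
Given weights $Q_t\succ0$ and a bound $\delta\ge0$, the attacker's problem is
\begin{equation}\label{eq:problem}
\min_\gamma\ J(\gamma)=\E\sum_{t=0}^N\lVert\cH\xi_t\rVert_{Q_t}^2
\qquad\text{s.t.}\qquad\lVert\epsilon_t\rVert^2_{\Sigma_\nu^{-1}}\le\delta,\quad t=0,\dots,N.
\end{equation}
The cost $\E\sum_t\lVert x_t-x^*\rVert_{Q_t}^2$ of the true state exceeds $J(\gamma)$ by the constant $\E\sum_t\lVert n_t\rVert_{Q_t}^2$, so the two costs have the same minimizers.

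\section{Feasible Attacks}\label{sect:feasible}
In this section, we describe the attacks that satisfy the constraints of~\eqref{eq:problem} when $\delta=0$. We begin with the identity on which the paper rests.

\begin{lemma}\label{lem:identity}
Let $S\succeq0$, let $U$ and $V$ have as many rows as $S$, and set
\[
X=U-V(V^TSV)^\dagger V^TSU,\qquad S'=U^TSX.
\]
Then $S'=X^TSX\succeq0$, and
\begin{equation}\label{eq:identity}
S'a=X^TS(Ua+Vb)\qquad\text{for all vectors $a$ and $b$.}
\end{equation}
\end{lemma}

The map $S\mapsto S'$ is one step of a Riccati recursion. The useful feature of~\eqref{eq:identity} is that the input $b$ is arbitrary.

The first recursion of~\cite{CKM} starts from $\bP_0=0$ and reads
\begin{equation}\label{eq:P}
\bP_{k+1}=\hA^T\bP_k\hA+\hC^T\Sigma_\nu^{-1}\hC
-M_k^T\big(\hB^T\bP_k\hB+\Psi^T\Sigma_\nu^{-1}\Psi\big)^\dagger M_k,
\end{equation}
where $M_k=\hB^T\bP_k\hA+\Psi^T\Sigma_\nu^{-1}\hC$. For $t=0,\dots,N$, set
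\[
\cC_t=\begin{bmatrix}\bP_{N-t}\cG\cA\\ \hC\cG\end{bmatrix},\qquad
\cD_t=\begin{bmatrix}\bP_{N-t}\hB\\ \Psi\end{bmatrix},\qquad
\cF_t=I-\cD_t^\dagger\cD_t.
\]
At $t=N$ the upper blocks vanish. Reference~\cite{CKM} omits them, which changes neither $\cD_N^\dagger\cC_N$ nor $\cF_N$.

\begin{lemma}\label{lem:feasible}
An attack has $\epsilon_0=\dots=\epsilon_N=0$ if and only if
\begin{equation}\label{eq:feasible}
e_t\in-\cD_t^\dagger\cC_t\xi_t+\mathscr{R}(\cF_t),\qquad t=0,\dots,N.
\end{equation}
\end{lemma}

\noindent The appendix proves both lemmas.

\section{Attacks With Zero Bias}\label{sect:zero}
In this section, we solve~\eqref{eq:problem} for $\delta=0$. Write $\cA_t=\cA-\cB\cD_t^\dagger\cC_t$ and $\cB_t=\cB\cF_t$. The second recursion of~\cite{CKM} starts from $\bQ_{N+1}=0$ and reads
\begin{equation}\label{eq:Q}
\bQ_t=\cH^TQ_t\cH+\cA_t^T\bQ_{t+1}\cA_t
-\cA_t^T\bQ_{t+1}\cB_t\big(\cB_t^T\bQ_{t+1}\cB_t\big)^\dagger\cB_t^T\bQ_{t+1}\cA_t.
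\end{equation}

\begin{theorem}[Optimal Attack for $\delta=0$]\label{thm:main}
Under the assumptions of Section~\ref{sect:background}, let $\bar\gamma$ be the attack
\begin{equation}\label{eq:feedback}
\bar e_t=-\cF_t\big(\cB_t^T\bQ_{t+1}\cB_t\big)^\dagger\cB_t^T\bQ_{t+1}\cA_t\bar\xi_t-\cD_t^\dagger\cC_t\bar\xi_t,
\qquad t=0,\dots,N,
\end{equation}
where bars mark the signals that this attack produces. Then $\bar\gamma$ has zero bias and finite cost, and every zero-bias attack $\gamma$ satisfies
\begin{equation}\label{eq:pythagoras}
J(\gamma)=J(\bar\gamma)+\E\sum_{t=0}^N\lVert x_t-\bar x_t\rVert_{Q_t}^2.
\end{equation}
In particular, $\bar\gamma$ solves~\eqref{eq:problem} with $\delta=0$. Every solution agrees with $\bar\gamma$ at times $0,\dots,N-1$.
\end{theorem}

The optimality of~\eqref{eq:feedback} is Theorem~1 of~\cite{CKM}, and the last sentence is the uniqueness statement that accompanies it there. The competing attack $\gamma$ may be nonlinear and may depend on the entire past.

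\begin{IEEEproof}
Apply Lemma~\ref{lem:identity} with $(S,U,V)=(\bQ_{t+1},\cA_t,\cB_t)$, and call the resulting matrix $X=\cX_t$. Equation~\eqref{eq:Q} says that $\bQ_t=\cH^TQ_t\cH+S'$. Hence $\bQ_t\succeq0$ by backward induction, and the lemma applies at every step. Substituting~\eqref{eq:feedback} into~\eqref{eq:xi} gives
\begin{equation}\label{eq:closed}
\bar\xi_{t+1}=\cX_t\bar\xi_t+\cK\widetilde\nu_{t+1}.
\end{equation}
Thus every $\bar\xi_t$ is square integrable and $J(\bar\gamma)<\infty$. By Lemma~\ref{lem:feasible}, $\bar\gamma$ has zero bias.

Let $\gamma$ be any zero-bias attack, and put $d_t=\xi_t-\bar\xi_t$, so that $d_0=0$ and $\cH d_t=x_t-\bar x_t$. If $J(\gamma)=\infty$, then both sides of~\eqref{eq:pythagoras} are infinite, so assume that $J(\gamma)<\infty$. The noise cancels in the difference, and Lemma~\ref{lem:feasible} gives, for some $b_t$,
\[
d_{t+1}=\cA d_t+\cB(e_t-\bar e_t)=\cA_td_t+\cB_tb_t.
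\]
In particular, $d_{t+1}$ is a function of $\cI_t$. By~\eqref{eq:identity}, the vectors $\lambda_t=\bQ_td_t$ satisfy
\begin{equation}\label{eq:adjoint}
\lambda_t=\cH^TQ_t\cH d_t+\cX_t^T\lambda_{t+1},\qquad\lambda_0=\lambda_{N+1}=0.
\end{equation}
Since both costs are finite, $Q_t^{1/2}\cH d_t$ is square integrable. Reading~\eqref{eq:adjoint} backward, so is every $\lambda_t$.

Because $\lambda_{t+1}$ is a function of $\cI_t$, we have $\E[(\cK\widetilde\nu_{t+1})^T\lambda_{t+1}]=0$. Multiplying~\eqref{eq:adjoint} by $\bar\xi_t^T$ and using~\eqref{eq:closed} therefore yields
\[
\E\big[(\cH\bar\xi_t)^TQ_t\cH d_t\big]=\E\big[\bar\xi_t^T\lambda_t\big]-\E\big[\bar\xi_{t+1}^T\lambda_{t+1}\big].
\]
The sum over $t=0,\dots,N$ telescopes to zero. The cross term in $J(\gamma)=\E\sum_t\lVert\cH\bar\xi_t+\cH d_t\rVert_{Q_t}^2$ thus vanishes, which proves~\eqref{eq:pythagoras}.

Finally, if $\gamma$ is optimal, then~\eqref{eq:pythagoras} gives $\cH d_t=0$ for all $t\le N$. Suppose that $d_t=0$ with $t<N$. Both biases vanish, so $\Psi(e_t-\bar e_t)=0$, and then $\Gamma(e_t-\bar e_t)=\cH d_{t+1}=0$. Injectivity gives $e_t=\bar e_t$, and so $d_{t+1}=0$. Induction from $d_0=0$ completes the proof.
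\end{IEEEproof}

Only the last paragraph uses the injectivity of $\left[\begin{smallmatrix}\Gamma\\ \Psi\end{smallmatrix}\right]$ or the strict positivity of $Q_t$.

\section{Attacks With Positive Bias}\label{sect:positive}
For $\delta>0$, Algorithm~1 of~\cite{CKM} proceeds as follows. At each time $t<N$, it minimizes the expected remaining cost over the feasible plans $\{e_t,\dots,e_N\}$ whose entries all depend on $\xi_t$ alone, and it applies the first entry. It takes $e_N$ from the last plan. Theorem~2 of~\cite{CKM} asserts that the resulting attack solves~\eqref{eq:problem}. The following result shows that this can fail.

\begin{theorem}[Replanning Can Be Suboptimal for $\delta>0$]\label{thm:counter}
Fix any $\delta>0$, and consider the scalar system with
\[
A=B=C=1,\quad\Sigma_w=1,\quad\Sigma_v=2,\quad L=-\tfrac12,\quad\Gamma=0,\quad\Psi=1.
\]
Let $N=2$, $Q_t=1$, and $x^*=\sqrt\delta$. Then some feasible attack has strictly smaller cost than the attack produced by Algorithm~1 of~\cite{CKM}.
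\end{theorem}

This system meets all the assumptions of Section~\ref{sect:background}. Moreover, $L$ is the LQG gain for state weight $1$ and input weight $2$.

\begin{IEEEproof}
Here $P=2$, $\Sigma_\nu=4$, and $K=\frac12$. The variables $Z_t=\widetilde\nu_t/2$ are independent standard normals, and $r=\widetilde x_0=\widehat x_0^0$ is centered Gaussian with variance $\frac43$. Equations~\eqref{eq:theta} and~\eqref{eq:xi} give $\epsilon_0=e_0$, $\epsilon_1=e_1-e_0/2$, and
\[
\widetilde x_1=\frac r2-\frac{e_0}4+Z_1,\qquad
\widetilde x_2=\frac r4-\frac{e_0+e_1}4+\frac{Z_1}2+Z_2.
\]
Set $c=\sqrt\delta/2$ and $h=x^*-r/2$, and take $a=-\epsilon_0/4$ and $b=-\epsilon_1/4$ as the decision variables at times $0$ and $1$. The constraints become $|a|\le c$ and $|b|\le c$. The input $e_2$ does not affect the cost and can always be chosen to make $\epsilon_2=0$. In these variables,
\[
\widetilde x_1-x^*=a-h+Z_1,\qquad
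\widetilde x_2-x^*=\frac{3a-h}2-c+b+\frac{Z_1}2+Z_2.
\]

The event $\mathcal E=\{0<h<c/2\}$ is known at time $0$ and has positive probability. Up to a term that does not depend on the plan, the algorithm's objective at time $0$ is
\[
(a-h)^2+\Big(\frac{3a-h}2-c+b\Big)^2.
\]
On $\mathcal E$, its unique minimizer is the feasible pair $a=h$, $b=c-h$, so the algorithm applies $a=h$. At time $1$, it chooses the best $b$ given $Z_1$. The effect of that choice is described by
\[
\varphi(y)=\min_{|b|\le c}(y+b)^2=\max(|y|-c,0)^2.
\]

For $0\le\eta\le c/2$, let $\gamma_\eta$ follow the algorithm outside $\mathcal E$. On $\mathcal E$, let it apply $a=h+\eta$ and then the best $b$ given $Z_1$. This attack is feasible, $\gamma_0$ has the same cost as the algorithm, and
\[
J(\gamma_\eta)=\text{const}+\E\Big[\mathbf 1_{\mathcal E}\Big(\eta^2+\varphi\big(h-c+\tfrac32\eta+\tfrac12Z_1\big)\Big)\Big].
\]
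Since $\varphi'$ is Lipschitz, we may differentiate under the expectation. The right derivative at $\eta=0$ is
\[
\tfrac32\,\E\big[\mathbf 1_{\mathcal E}\,g(h-c)\big],\qquad\text{where }g(\mu)=\E\,\varphi'\big(\mu+\tfrac12Z_1\big).
\]
The function $\varphi'$ is odd, nondecreasing, and strictly increasing outside $[-c,c]$. Since $Z_1$ is symmetric with full support, $g$ is odd and strictly increasing. On $\mathcal E$ we have $h-c<0$, so the derivative is negative. Hence $J(\gamma_\eta)<J(\gamma_0)$ for all small $\eta>0$.
\end{IEEEproof}

The gap in the argument of~\cite{CKM} lies in its induction step, which moves a minimum over plans depending on $\xi_t$ inside an expectation over $\xi_{t+1}$. After the exchange, the plan may also depend on $\xi_{t+1}$. The exchange therefore gives only an inequality. This issue does not affect the feasibility of the algorithm.

\section{Conclusion}\label{sect:conclusion}
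For the linear Gaussian model of~\cite{CKM}, we derived the optimal zero-bias attack from one linear identity for Riccati updates. The argument also gives the exact excess cost of every other zero-bias attack. For positive bias bounds, we showed that open-loop replanning can be strictly suboptimal, even for a scalar system. We have not determined the optimal attack in that case.

\appendix
\subsection{Proof of Lemma~\ref{lem:identity}}
\begin{IEEEproof}
Let $\Pi$ be the orthogonal projector onto $\mathscr{R}(S^{1/2}V)^\perp$. The definition of $X$ says that $S^{1/2}X=\Pi S^{1/2}U$. Hence $X^TSV=0$, and $U^TSX$, $X^TSX$, and $X^TSU$ all equal $U^TS^{1/2}\Pi S^{1/2}U$. Both claims follow.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:feasible}}
\begin{IEEEproof}
Apply Lemma~\ref{lem:identity} with
\[
S=\diag\big(\bP_{N-t},\Sigma_\nu^{-1}\big),\qquad
U=\begin{bmatrix}\hA\\ \hC\end{bmatrix},\qquad
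V=\begin{bmatrix}\hB\\ \Psi\end{bmatrix}.
\]
Equation~\eqref{eq:P} says that $S'=\bP_{N-t+1}$, so these matrices are positive semidefinite by induction. The residual
\[
\rho_t(e)=\cC_t\xi_t+\cD_te=\begin{bmatrix}\bP_{N-t}(\hA\theta_t+\hB e)\\ \hC\theta_t+\Psi e\end{bmatrix}
\]
vanishes exactly when $S(U\theta_t+Ve)=0$. At $e=e_t$, its blocks are $\bP_{N-t}\theta_{t+1}$ and $\epsilon_t$. We have
\begin{equation}\label{eq:solvable}
\bP_{N-t+1}\theta_t=0\quad\Longleftrightarrow\quad\rho_t(e)=0\ \text{ for some }e.
\end{equation}
Indeed, the implication from right to left is~\eqref{eq:identity}. From left to right, $X^TSX\theta_t=0$ forces $SX\theta_t=0$, and $X\theta_t$ has the form $U\theta_t+Ve$. Whenever $\rho_t$ has a zero, its zero set is the set in~\eqref{eq:feasible}.

\textit{(If)} Assume~\eqref{eq:feasible}. If $\bP_{N-t+1}\theta_t=0$, then $\rho_t$ has a zero by~\eqref{eq:solvable}, so $\rho_t(e_t)=0$. That is, $\epsilon_t=0$ and $\bP_{N-t}\theta_{t+1}=0$. Induction from $\theta_0=0$ shows that every $\epsilon_t$ vanishes.

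\textit{(Only If)} Assume that every $\epsilon_t$ vanishes. Since $\bP_0=0$, we have $\rho_N(e_N)=0$. If $\rho_t(e_t)=0$ with $t\ge1$, then~\eqref{eq:solvable} shows that the upper block of $\rho_{t-1}(e_{t-1})$ vanishes, and its lower block is $\epsilon_{t-1}=0$. Thus $\rho_t(e_t)=0$ for all $t$, which gives~\eqref{eq:feasible}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Cardenas}
A.~A. C\'ardenas, S.~Amin, Z.~Lin, Y.~Huang, C.~Huang, and S.~Sastry, ``Attacks against process control systems: Risk assessment, detection, and response,'' in \emph{Proc. 6th ACM Symp. on Information, Computer and Communications Security}, 2011, pp. 355--366.

\bibitem{Koscher}
K.~Koscher \emph{et al.}, ``Experimental security analysis of a modern automobile,'' in \emph{Proc. IEEE Symp. on Security and Privacy}, 2010, pp. 447--462.

\bibitem{Teixeira}
A.~Teixeira, D.~P\'erez, H.~Sandberg, and K.~H. Johansson, ``Attack models and scenarios for networked control systems,'' in \emph{Proc. 1st ACM Int. Conf. on High Confidence Networked Systems}, 2012, pp. 55--64.

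\bibitem{ChenPenalty}
Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Cyber physical attacks with control objectives,'' arXiv:1607.05927.

\bibitem{CKM}
Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Optimal attack strategies subject to detection constraints against cyber-physical systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018. Statements and numbering here refer to arXiv:1610.03370.

\bibitem{Rappaport}
D.~Rappaport and L.~M. Silverman, ``Structure and stability of discrete-time optimal systems,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~3, pp. 227--233, 1971.

\bibitem{Barratt}
S.~Barratt and S.~Boyd, ``Stochastic control with affine dynamics and extended quadratic costs,'' arXiv:1811.00168.

\bibitem{Laine}
F.~Laine and C.~Tomlin, ``Efficient computation of feedback control for equality-constrained LQR,'' in \emph{Proc. Int. Conf. on Robotics and Automation}, 2019, pp. 6748--6754.

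\bibitem{SousaPinto}
J.~Sousa-Pinto and D.~Orban, ``An efficient parallel solver for linear-equality-constrained LQR problems,'' arXiv:2407.05433.

\bibitem{Seugnet}
L.~Seugnet and S.~Gao, ``Discrete-time linear quadratic stochastic control with equality-constrained inputs: Application to energy demand response,'' arXiv:2603.13975.

\bibitem{Ferrante}
A.~Ferrante and L.~Ntogramatzidis, ``The generalised discrete algebraic Riccati equation in linear-quadratic optimal control,'' \emph{Automatica}, vol.~49, no.~2, pp. 471--478, 2013.

\bibitem{Luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Chuang}
F.~Chuang, C.~Danielson, and F.~Borrelli, ``Optimality of certainty equivalence in expected value problems for uncertain linear systems,'' arXiv:1404.0413.

\bibitem{Messerer}
F.~Messerer, K.~Baumg\"artner, S.~Lucia, and M.~Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' arXiv:2403.04559.
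\end{thebibliography}
\end{document}
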